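\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\leb}{\operatorname{Leb}}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Nor}{\mathcal N}
\newcommand{\tX}{\widetilde X}

\title{A Necessary and Sufficient Condition for the Dynamic Taylor's Law Limit Theorem, without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor's power law relates the variance of a population to a power of its mean. Its dynamic version, due to de la Pe\~na, Doukhan and Salhi, replaces the variance by the series of covariances of a stationary time series, which is estimated from Bernstein blocks. Their central limit theorem requires strong mixing or $\theta$-weak dependence, more than four moments, and blocks longer than $n^{2/3}$.
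We give a necessary and sufficient condition for this theorem, and for its functional form, to hold throughout a class of stationary sequences. The class is defined by a tail bound and by the rates at which conditional means and conditional second moments forget the past. These two rates may differ, and the second may be arbitrarily slow. No mixing is assumed and fourth moments may be infinite. In particular, we find the exact range of admissible block lengths for $\theta$-weakly dependent sequences and for martingale differences with long memory in their volatility. Tests of the dynamic law and an asymptotically normal estimator of its exponent follow.
\end{abstract}

\section{Introduction}

Taylor \cite{Taylor} observed that the variance of population counts is often close to a constant times a power of their mean. The same pattern has since been reported in many fields; see the survey \cite{EBK}, and \cite{TCD} for recent work on inference. When the data form one trajectory of a stationary sequence $(X_i)_{i\in\Z}$ with mean $m$, de la Pe\~na, Doukhan and Salhi \cite{DDS} proposed the \emph{dynamic} law $\sigma^2=cm^\beta$, where
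\begin{equation}\label{sigma}
\sigma^2=\sum_{h\in\Z}\cov(X_0,X_h).
\end{equation}
They cut $n$ observations into $k_n$ blocks of length $p_n$ and study the empirical variance of the block means. Their main result \cite[Theorem 3.3]{DDS} is a central limit theorem (CLT) for this quantity. It assumes a moment of order $r>4$, summable fourth cumulants and $p_n/n^{2/3}\to\infty$. It also assumes that the strong mixing coefficients decay with an exponent above $2r/(r-4)$, or the $\theta$-weak dependence coefficients with an exponent above $2(r-2)/(r-4)$, together with a further condition tying the decay to $p_n$.

The same quantity is known as the subseries or batch means estimator of $\sigma^2$ \cite{Carlstein}. Its asymptotic normality has been proved under uniform mixing with twelve moments \cite{SG}, for reversible geometrically ergodic Markov chains with eight moments \cite{CBK}, and for polynomially ergodic Markov processes with long blocks \cite{PB}. Related estimators are treated in \cite{Rosenblatt,PS} under mixing, and in \cite{DJL} under weak dependence. For lag-window estimators, Liu and Wu \cite{LW} allow all bandwidths when the sequence is a causal function of independent variables with a summable $\mathbb L^4$ functional dependence measure. That hypothesis is not comparable with ours.

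We show that only two conditional moments need to be controlled, and we determine exactly how well. Let $Q$ bound the quantile function of $|X_0-m|$. Roughly speaking, let $N(u)$ and $L(u)$ be the times after which conditional means and conditional second moments, respectively, have forgotten the past up to an event of probability $u$. Assume that $\int_0^1NQ^2<\infty$, which is the standard condition of \cite{DMR,DD} for the CLT for the sample mean. Theorem \ref{main} states that the CLT of \cite{DDS} holds for every sequence with these characteristics if and only if
\begin{equation}\label{cond}
\int_0^1\min\Big\{\sqrt{k_n}\,(N\wedge p_n)Q^2,\ \frac{L\,(N\wedge p_n)^2Q^4}{p_n}\Big\}\,du\longrightarrow0,
\end{equation}
and that an invariance principle then holds as well.

Strong mixing and $\theta$-weak dependence both fall under the special case $N=L$. Condition \eqref{cond} remains necessary within these smaller classes, even for non-negative sequences, and the result contains \cite[Theorem 3.3]{DDS}. For example, take six moments, $p_n=[n^{3/4}]$ and $\theta(q)=\mathcal O(q^{-\theta})$. Then \cite[Corollary 3.5]{DDS} requires $\theta>10$, whereas the true threshold is $45/26$. The case $N\ne L$ is out of reach of any single dependence rate. It covers series whose level has short memory but whose volatility has very long memory. For bounded martingale differences whose conditional second moments converge at the rate $q^{-\kappa}$, with $0<\kappa<1$, the exact condition is $p_n/n^{(1-\kappa)/(1+\kappa)}\to\infty$.

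Under our hypotheses the blocks cannot be coupled with independent copies, and the fourth-order covariances used in \cite{DDS} need not exist. We rely instead on a bound for truncated fourth moments of block sums. The closest earlier bounds are the Rosenthal inequalities of \cite{Rio,MP,DM17}. Ours comes from the stopping-time (good-$\lambda$) method of Burkholder and Gundy \cite{BG} and Stroock \cite{Stroock}. Quantile functions, and the simultaneous choice of a truncation level and a time lag, are used as in \cite{DMR,Rio,DD}. Coefficients built from conditional expectations of products appear for instance in \cite{MP,DMR23}. The counterexamples adapt Matheron's dead leaves model \cite{Matheron}.

Section \ref{s2} defines the statistics. Section \ref{s3} contains the limit theorems, and Section \ref{s4} applies them to testing and estimation. The dependence estimates and the counterexamples are in the Appendix.

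\section{Self-normalised block sums}\label{s2}

Throughout, $X=(X_i)_{i\in\Z}$ is a strictly stationary real sequence with finite variance. We write $m=\E X_0$, $\tX_i=X_i-m$, $\F_i=\sigma(X_j,\,j\le i)$ and $\E_i=\E(\,\cdot\mid\F_i)$. The block length $p=p_n$ and the number of blocks $k=k_n=[n/p_n]$ always satisfy
\[
p_n\to\infty,\qquad k_n\to\infty .
\]
With $B_i=\{(i-1)p+1,\dots,ip\}$, put
\[
Y_i=\frac1p\sum_{j\in B_i}X_j,\qquad \overline Y=\frac1k\sum_{i=1}^kY_i,\qquad
\widehat\sigma^2=\frac p{k-1}\sum_{i=1}^k(Y_i-\overline Y)^2 .
\]
When $\overline Y>0$, the dynamic Taylor statistic of \cite{DDS} with exponent $\beta$ is
\[
T_\beta^{(n)}=\frac{\widehat\sigma^2}{p\,\overline Y^{\beta}} .
\]
Its fluctuations are governed by the squared normalised block sums. We set
\begin{equation}\label{defG}
G_i=\sqrt p\,(Y_i-m),\qquad \sigma_p^2=\E G_1^2,\qquad U_i=G_i^2-\sigma_p^2,\qquad
\G_n(t)=\frac1{\sqrt k}\sum_{i=1}^{[kt]}U_i\quad(0\le t\le1).
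\end{equation}

\begin{rmk}[Normalisation]
The variable in \cite[Theorem 3.3]{DDS} is $\G_n(1)/m^2$. We omit the constant factor, so that $X$ need not be non-negative.
\end{rmk}

\section{Limit theory for the block statistics}\label{s3}

Dependence will enter only through the coefficients
\[
\gamma_1(q)=\|\E_0\tX_q\|_1,\qquad
\gamma_2(q)=\sup_{j\ge i\ge q}\|\E_0(\tX_i\tX_j)-\E(\tX_i\tX_j)\|_1,\qquad q\ge1 .
\]
A \emph{profile} is a triple $(Q,N,L)$ of finite, non-increasing, right-continuous functions on $(0,1)$ such that $\inf Q>0$, the functions $N\le L$ take positive integer values, and
\begin{equation}\label{I}
I=\int_0^1N(u)Q^2(u)\,du<\infty .
\end{equation}
No integrability is required of $L$. The class $\Cl(Q,N,L)$ consists of the stationary sequences such that
\begin{gather}
\P(|\tX_0|>Q(u))\le u\qquad(0<u<1),\label{tail}\\
\gamma_1(q)\le\int_0^1Q\,\ind_{\{N>q\}}\,du,\qquad
\gamma_2(q)\le\int_0^1Q^2\,\ind_{\{L>q\}}\,du\qquad(q\ge1).\label{class}
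\end{gather}
In this class the series \eqref{sigma} converges absolutely and $\sigma_p^2\to\sigma^2$; see Appendix \ref{a2}. For integers $p,k\ge1$ we define
\begin{equation}\label{Lambda}
g=(N\wedge p)Q^2,\qquad
\Lambda(p,k)=\int_0^1\min\Big\{\sqrt k\,g,\ \frac{Lg^2}p\Big\}\,du,\qquad \Lambda_n=\Lambda(p_n,k_n).
\end{equation}
Thus \eqref{cond} reads $\Lambda_n\to0$. The following lemma is proved in Appendices \ref{a3} and \ref{a4}. Here $\Nor$ is a standard normal variable.

\begin{lemma}\label{key}
Let $X\in\Cl(Q,N,L)$ and $\Lambda=\Lambda(p,k)$. There is a constant $C\ge1$, depending only on $I$, such that the following hold.
\begin{enumerate}
\item[(a)] For all $p,k\ge1$ and $C\le K\le k^{1/4}$,
\[
\E\big[\min(G_1^4,\sqrt k\,G_1^2)\,\ind_{\{|G_1|>K\}}\big]\le C(K^{-1/2}+\Lambda).
\]
\item[(b)] For every bounded continuous $f$, $\ \|\E_0f(G_1)-\E f(\sigma\Nor)\|_1\to0$ as $p\to\infty$.
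\item[(c)] For all $p,k\ge1$,
\[
\E\max_{j\le k}\Big|\frac1{\sqrt k}\sum_{i=1}^j\E_{(i-1)p}U_i\Big|\le C(\Lambda+\sqrt\Lambda).
\]
\end{enumerate}
\end{lemma}

The converse rests on the next proposition, proved in Appendix \ref{a5}. The coefficients $\alpha(q)$ and $\theta(q)$ are recalled in Appendix \ref{a1}.

\begin{prop}\label{counter}
If $\Lambda_n$ does not tend to $0$, there is $X\in\Cl(Q,N,L)$, with $m>0$ and $\sigma^2>0$, for which $\G_n(1)$ does not converge in distribution to $\Nor(0,2\sigma^4)$. If $N=L$, this sequence can be chosen non-negative, with
\[
\theta(q)\le\int_0^1Q\,\ind_{\{N>q\}}\,du\quad\text{and}\quad\alpha(q)\le\leb\{N>q\}\qquad(q\ge1).
\]
\end{prop}

\begin{thm}\label{main}
Fix a profile $(Q,N,L)$ and block lengths $(p_n)$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda_n\to0$.
\item[(ii)] For every $X\in\Cl(Q,N,L)$, the process $\G_n$ converges in distribution in $D[0,1]$ to $\sqrt2\,\sigma^2W$, where $W$ is a standard Brownian motion.
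\item[(iii)] For every $X\in\Cl(Q,N,L)$ with $\sigma^2>0$, $\ \G_n(1)\to\Nor(0,2\sigma^4)$ in distribution.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (ii) implies (iii), and (iii) implies (i) by Proposition \ref{counter}. Assume (i). For $K>0$, write $x^2=f_1(x)+f_2(x)+f_3(x)$ with
\[
f_1(x)=x^2\wedge K^2,\qquad f_2(x)=(x^2-K^2)_+\ind_{\{x^2\le\sqrt k\}},\qquad f_3(x)=(x^2-K^2)_+\ind_{\{x^2>\sqrt k\}} .
\]
Then $\G_n=M_1+M_2+M_3+A$, where
\[
M_j(t)=\frac1{\sqrt k}\sum_{i=1}^{[kt]}\big(f_j(G_i)-\E_{(i-1)p}f_j(G_i)\big),\qquad
A(t)=\frac1{\sqrt k}\sum_{i=1}^{[kt]}\E_{(i-1)p}U_i .
\]

\paragraph{\underline{The term $M_1$.}}
This is a martingale with increments bounded by $K^2/\sqrt k$. Put $s_K^2=\var f_1(\sigma\Nor)$. Apply Lemma \ref{key}(b) to $f_1$ and $f_1^2$. By stationarity, the sum of the conditional variances of the first $[kt]$ increments tends to $ts_K^2$ in $\mathbb L^1$. The martingale invariance principle \cite[Theorem 18.2]{Bill} shows that $M_1$ converges in distribution to $s_KW$. (If $s_K=0$, use Doob's inequality.) Moreover $s_K^2\to2\sigma^4$ as $K\to\infty$.

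\paragraph{\underline{The terms $M_2$ and $M_3$.}}
Let $\epsilon_n(K)$ be the left-hand side in Lemma \ref{key}(a). Both $\E f_2^2(G_1)$ and $\sqrt k\,\E f_3(G_1)$ are at most $\epsilon_n(K)$. Doob's inequality for $M_2$ and the triangle inequality for $M_3$ give
\[
\E\sup_t|M_2(t)+M_3(t)|\le2\sqrt{\epsilon_n(K)}+2\epsilon_n(K).
\]
By (i) and Lemma \ref{key}(a), $\lim_{K\to\infty}\limsup_n\epsilon_n(K)=0$.

\paragraph{\underline{The term $A$.}}
By (i) and Lemma \ref{key}(c), $\E\sup_t|A(t)|\to0$.

\medskip
We obtain (ii) by letting first $n$ and then $K$ tend to infinity \cite[Theorem 3.2]{Bill}.
\end{proof}

We now return to the Taylor statistic.

\begin{thm}[Dynamic Taylor's law]\label{taylor}
Let $X\in\Cl(Q,N,L)$ have mean $m>0$, and assume that $\Lambda_n\to0$. For every real $\beta$,
\[
\sqrt{k_n}\Big(p_nT_\beta^{(n)}-\frac{\sigma_{p_n}^2}{m^\beta}\Big)\longrightarrow\Nor\Big(0,\frac{2\sigma^4}{m^{2\beta}}\Big)\qquad\text{in distribution.}
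\]
One may replace $\sigma^2_{p_n}$ by $\sigma^2$ if and only if
\begin{equation}\label{bias}
\sqrt{k_n}\,(\sigma^2_{p_n}-\sigma^2)\to0 .
\end{equation}
Condition \eqref{bias} holds whenever $\sqrt{k_n}\,p_n^{-1}\int_0^1N(N\wedge p_n)Q^2\,du\to0$.
\end{thm}

\begin{proof}
We have $(k-1)\widehat\sigma^2=\sum_{i\le k}G_i^2-kp(\overline Y-m)^2$, and the last term has the bounded expectation $\sigma^2_{kp}$. Hence
\[
\widehat\sigma^2=\sigma_p^2+k^{-1/2}\G_n(1)+\mathcal O_\P(1/k),\qquad
\overline Y^{-\beta}=m^{-\beta}+\mathcal O_\P((kp)^{-1/2}).
\]
The first two claims follow from Theorem \ref{main} and Slutsky's lemma. The last follows from \eqref{biasbound} below.
\end{proof}

\begin{rmk}[The factor $p_n$]
The statistic $T^{(n)}_\beta$ itself tends to $0$ in probability. This is why the scaling and the centring above differ from those displayed in \cite[Theorem 3.4]{DDS}.
\end{rmk}

Next we specialise Theorem \ref{main} to the two dependence conditions of \cite{DDS}.

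\begin{cor}\label{weak}
Let $(d_q)_{q\ge1}$ be non-increasing with limit $0$. Put
\[
N(u)=L(u)=\min\Big\{q\ge1:\ d_q\le\int_0^uQ\Big\},
\]
and suppose that $(Q,N,L)$ is a profile. If $\Lambda_n\to0$, the convergence in Theorem \ref{main}(ii) holds for every stationary sequence satisfying \eqref{tail} and $\theta(q)\le d_q$. Otherwise the CLT for $\G_n(1)$ fails for some non-negative such sequence.

The same holds with $\alpha(q)\le d_q$ in place of $\theta(q)\le d_q$, and $N(u)=L(u)=\min\{q\ge1:d_q\le u\}$.
\end{cor}

\begin{proof}
By Lemma \ref{compare}, these sequences belong to $\Cl(6Q,N,N)$. Replacing $Q$ by $6Q$ multiplies $\Lambda_n$ by at most $6^4$, so sufficiency follows. In the first case $\int Q\ind_{\{N>q\}}\le d_q$, and in the second $\leb\{N>q\}\le d_q$. Proposition \ref{counter} therefore gives the converse.
\end{proof}

For power decays the criterion becomes explicit.

\begin{cor}\label{power}
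Consider a profile with $Q(u)\asymp u^{-1/r}$, $N(u)\asymp u^{-x}$ and $L(u)\asymp u^{-y}$, where $2<r\le\infty$, $0\le x\le y$ and $x+2/r<1$. Put
\[
\zeta=\frac{2x+y+4/r-1}{1+y}<1 .
\]
If $x+y+4/r<1$, then $\Lambda_n\to0$ for all block lengths. If $x+y+4/r\ge1$ and $\zeta>0$, then $\Lambda_n\to0$ if and only if $p_n/n^\zeta\to\infty$.
\end{cor}

\begin{proof}
In the first case $NLQ^4$ is integrable, and $\Lambda_n\le\int p^{-1}(N\wedge p)\,NLQ^4\to0$ by dominated convergence.

In the second case put $z=2/r$, $b=p\sqrt k$ and $v=b^{-1/(x+y+z)}$. Since $x+z<1<2x+y+2z$,
\[
\Lambda_n\lesssim\sqrt k\int_0^vu^{-x-z}du+\frac1p\int_v^1u^{-2x-y-2z}du\lesssim kp\,v^{1+y}\asymp(n^\zeta/p)^{1/(1+\zeta)} .
\]
For the lower bound let $w=\max(v,p^{-1/x})$, with $w=v$ if $x=0$. Then $w\to0$, and on $(w,2w)$ we have $N\lesssim p$ and $Lg\lesssim b$. Integrating over this interval gives $\Lambda_n\gtrsim p^{-1}w^{1-2x-y-2z}$. The right-hand side equals $kp\,v^{1+y}$ if $w=v$. Otherwise it equals $w^{1-x-y-2z}\ge1$.
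\end{proof}

\begin{rmk}[Explicit thresholds]
Suppose that $\P(|X_0|>t)=\mathcal O(t^{-r})$ with $2<r<\infty$. The results above give the following table. In its last row we leave out the boundary case $\kappa(r-4)=r-2$.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lcc}
\hline
Dependence & All block lengths if & Otherwise $\zeta=$\\
\hline
$\theta(q)=\mathcal O(q^{-\theta})$, $\ \theta>\frac{r-1}{r-2}$ & $\theta(r-4)>2(r-1)$ & $\dfrac{3(r-1)-\theta(r-4)}{r\theta+r-1}$\\
$\alpha(q)=\mathcal O(q^{-\alpha})$, $\ \alpha>\frac r{r-2}$ & $\alpha(r-4)>2r$ & $\dfrac{3r-\alpha(r-4)}{r\alpha+r}$\\
$\gamma_1=0$, $\ \gamma_2(q)=\mathcal O(q^{-\kappa})$, $\ \kappa>0$ & $\kappa(r-4)>r-2$ & $\dfrac{r-2-\kappa(r-4)}{r\kappa+r-2}$\\[2mm]
\hline
\end{tabular}
\end{center}
Under the mixing hypothesis of \cite[Theorem 3.3]{DDS}, all block lengths are thus admissible. Under its weak dependence hypothesis, either all are admissible or $\zeta<(r+1)/(3r-1)<1/2$. That theorem requires $p_n/n^{2/3}\to\infty$, so both of its cases follow, and its cumulant condition is not needed.
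\end{rmk}

\begin{rmk}[The role of $\gamma_2$]
No condition on $Q$ and $\gamma_1$ alone can suffice. Given any block lengths, take $Q=N=1$ and choose $L$ with $\leb\{L>p_n\sqrt{k_n}\}\ge k_n^{-1/2}$ for infinitely many $n$. Then $\Lambda_n\ge1$ for these $n$. By Proposition \ref{counter}, the CLT fails for a sequence such that $(\tX_i)$ is a bounded martingale difference sequence.
\end{rmk}

\section{Statistical applications}\label{s4}

In this section each series satisfies the hypotheses of Theorem \ref{taylor}, with $\sigma^2>0$.

\subsection{Testing the dynamic law}

Assume \eqref{bias}, and let $c>0$ and $\beta$ be given. Under the hypothesis $\sigma^2=cm^\beta$, Theorem \ref{taylor} and the delta method yield
\begin{equation}\label{pivot}
\sqrt{k/2}\,\log\big(pT^{(n)}_\beta/c\big)\longrightarrow\Nor(0,1)\qquad\text{in distribution.}
\end{equation}
If $\sigma^2\ne cm^\beta$, the absolute value of this statistic tends to infinity in probability. Comparing it with a normal quantile gives a consistent test with the prescribed asymptotic level.

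\begin{rmk}[Stability over time]
The invariance principle also calibrates a test for a change in $\sigma^2$, without condition \eqref{bias}. Put $\overline G=k^{-1}\sum_{i\le k}G_i$ and $C_j=p\sum_{i\le j}(Y_i-\overline Y)^2=\sum_{i\le j}(G_i-\overline G)^2$. Inequalities \eqref{first} and \eqref{DR} below give $\max_{j\le k}|\sum_{i\le j}G_i|=\mathcal O_\P(\sqrt k)$. Hence $\max_{j\le k}|C_j-\sum_{i\le j}G_i^2|=\mathcal O_\P(1)$, and
\[
\frac{\max_{j\le k}|C_j-jC_k/k|}{\widehat\sigma^2\sqrt{2k}}\longrightarrow\sup_{0\le t\le1}|W(t)-tW(1)|\qquad\text{in distribution.}
\]
\end{rmk}

\subsection{Estimation of the exponent}

One pair $(m,\sigma^2)$ does not determine both $c$ and $\beta$. We therefore consider $d\ge2$ independent series with the same $n$ and $p_n$.

\begin{cor}
Suppose that each series satisfies \eqref{bias}, that $\sigma^2_{(j)}=cm_{(j)}^\beta$ for $1\le j\le d$, and that the numbers $x_j=\log m_{(j)}$ are not all equal. Let $\widehat\beta$ be the least squares slope, with intercept, of $\log\widehat\sigma^2_{(j)}$ on $\log\overline Y_{(j)}$. Then, with $\bar x=d^{-1}\sum_jx_j$,
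\[
\sqrt k\,(\widehat\beta-\beta)\longrightarrow\Nor\Big(0,\frac2{\sum_j(x_j-\bar x)^2}\Big)\qquad\text{in distribution.}
\]
\end{cor}

\begin{proof}
By \eqref{pivot}, the errors $\log\widehat\sigma^2_{(j)}-\log c-\beta\log\overline Y_{(j)}$, multiplied by $\sqrt{k/2}$, converge to independent standard normal variables. The difference $\widehat\beta-\beta$ is a linear combination of these errors. Its coefficients converge in probability to $(x_j-\bar x)/\sum_i(x_i-\bar x)^2$.
\end{proof}

\section*{Conclusions}

Under the condition \eqref{I} used for the sample mean, the single integral \eqref{Lambda} decides whether the dynamic Taylor statistic obeys its Gaussian limit theorem. The memory of the mean and the memory of the second moments enter this integral differently, and longer blocks can compensate for the latter.

\begin{rmk}[Scope]
Necessity refers to a whole class, as in \cite{DMR}. A particular sequence in the class may satisfy the CLT although $\Lambda_n$ does not tend to $0$. We have not studied rates of convergence or non-Gaussian limits.
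\end{rmk}

\appendix
\section{Technical tools}

We extend $Q$, $N$ and $L$ to $[0,1]$ by their limits at $0$, possibly infinite, and by the value $0$ at $1$. Put
\[
H(w)=\int_0^wQ^2,\qquad a(h)=\leb\{N>h\},\qquad a'(h)=\leb\{L>h\}.
\]
By right-continuity, $a(h)\le v$ if and only if $N(v)\le h$, and likewise for $a'$ and $L$. Condition \eqref{class} reads $\gamma_1(q)\le\int_0^{a(q)}Q$ and $\gamma_2(q)\le H(a'(q))$. Fubini's theorem gives
\begin{equation}\label{fub}
\sum_{h\ge0}H(a(h))=I,\qquad\sum_{0\le h<p}H(a(h)\wedge v)=\int_0^vg .
\end{equation}
By \eqref{tail}, $|\tX_0|$ is stochastically dominated by $Q$ evaluated at a uniform variable. Since $2|\tX_i\tX_j|\le\tX_i^2+\tX_j^2$, for every event $A$ and all $v\in[0,1]$ we have
\begin{equation}\label{basic}
\E|\tX_i\tX_j|\ind_A\le H(\P(A)),\qquad\E\big(|\tX_i\tX_j|-Q^2(v)\big)_+\le H(v).
\end{equation}
The letter $C$ denotes constants depending at most on $I$.

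\subsection{Comparison of dependence notions}\label{a1}

The strong mixing coefficient $\alpha(q)$ is the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\F_0$ and $B\in\sigma(X_j,\,j\ge q)$. The coefficient $\theta(q)$ of \cite{DD,DDS} is the smallest number such that
\[
|\cov(F,h(X_{j_1},\dots,X_{j_s}))|\le s\,\operatorname{Lip}(h)\,\|F\|_\infty\,\theta(q)
\]
for all $s\ge1$, all $j_s\ge\dots\ge j_1\ge q$, all functions $h$ that are Lipschitz for the $\ell^1$ norm, and all bounded functions $F$ of finitely many $X_i$ with $i\le0$. By approximation, $F$ may be any bounded $\F_0$-measurable variable.

\begin{lemma}\label{compare}
Let $(Q,N,N)$ be a profile and assume \eqref{tail}. Suppose that $\theta(q)\le\int_0^vQ$ whenever $0<v<1$ and $N(v)\le q$, or that $\alpha(q)\le v$ for all such $v$ and $q$. Then $X\in\Cl(6Q,N,N)$.
\end{lemma}

\begin{proof}
If $a(q)=1$, the required bounds follow from \eqref{tail}. Otherwise take $v\in(a(q),1)$, and let $X_i'=(\tX_i\wedge Q(v))\vee(-Q(v))$. Then $\E|\tX_i-X_i'|\le\int_0^vQ$, and $\E|\tX_i\tX_j-X_i'X_j'|\le2H(v)$ by \eqref{basic}. For integrable $Z$, the norm $\|\E_0Z-\E Z\|_1$ is the covariance of $Z$ with the sign of $\E_0Z-\E Z$.

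In the first case this gives $\gamma_1(q)\le\theta(q)$ and $\gamma_2(q)\le2Q(v)\theta(q)+4H(v)\le6H(v)$. In the second case we use the inequality $|\cov(F,Z)|\le4\|F\|_\infty\|Z\|_\infty\alpha(q)$. It gives $\gamma_1(q)\le4vQ(v)+2\int_0^vQ\le6\int_0^vQ$ and $\gamma_2(q)\le4vQ^2(v)+4H(v)\le8H(v)$. Now let $v\downarrow a(q)$.
\end{proof}

\subsection{Second order estimates}\label{a2}

In Appendices \ref{a2}--\ref{a4} we assume that $X\in\Cl(Q,N,L)$. We use the non-increasing functions
\[
R=Lg,\qquad\rho=\frac{8g\,(L\wedge p)}p,\qquad D=\lceil L/p\rceil,\qquad\rho_s=\rho\,\ind_{\{D>s\}} .
\]

\begin{lemma}
For all integers $h,s\ge0$ and all $A\in\F_0$,
\begin{align}
\E|\tX_0\,\E_0\tX_h|&\le2H(a(h)),\label{first}\\
\E\big(|\E_0U_{s+1}|\,\ind_A\big)&\le\int_0^{\P(A)}\rho_s .\label{second}
\end{align}
\end{lemma}

\begin{proof}
If $a(h)=1$, then \eqref{first} follows from \eqref{basic}. Otherwise $h\ge1$, and for $v\in(a(h),1)$,
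\[
\E|\tX_0\E_0\tX_h|\le Q(v)\gamma_1(h)+\E|\tX_0\tX_h|\ind_{\{|\tX_0|>Q(v)\}}\le2H(v).
\]
Letting $v\downarrow a(h)$ proves \eqref{first}.

Let $w=\P(A)$ and $j\ge1$, and consider $\E\big(|\E_0(\tX_j\tX_{j+h})-\E(\tX_j\tX_{j+h})|\ind_A\big)$. It is at most $H(w)+wH(1)\le2H(w)$ by \eqref{basic}. It is at most $2\E|\tX_j\E_j\tX_{j+h}|\le4H(a(h))$ by \eqref{first}. It is also at most $\gamma_2(j)\le H(a'(j))$. Hence it is at most $4H(w\wedge a(h)\wedge a'(j))$. Expanding $G_{s+1}^2$, we bound the left-hand side of \eqref{second} by
\[
\frac8p\sum_{j\in B_{s+1}}\sum_{0\le h<p}H(w\wedge a(h)\wedge a'(j))=\frac8p\int_0^wg(u)\,\#\{j\in B_{s+1}:j<L(u)\}\,du .
\]
The cardinality is at most $(L\wedge p)\ind_{\{L>sp\}}$, which proves \eqref{second}.
\end{proof}

In particular $\sum_{h\ge0}|\cov(X_0,X_h)|\le2I$, and
\begin{equation}\label{biasbound}
|\sigma^2-\sigma_p^2|\le\frac2p\sum_{h\ge1}(h\wedge p)|\cov(X_0,X_h)|\le\frac4p\int_0^1N(N\wedge p)Q^2 .
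\end{equation}
The right-hand side tends to $0$ as $p\to\infty$, by dominated convergence.

\subsection{Truncated moments of block sums}\label{a3}

Write $S_i=\tX_1+\dots+\tX_i$, with $S_0=0$, and put
\[
b=p\sqrt k,\qquad J(y)=\int_0^1g\,\ind_{\{R>y\}}\,du .
\]
Note that $p\Lambda=\int_0^1g\,(R\wedge b)$. In the next lemma the variable $\Gamma$ does not depend on $i$, so the bound can be used at stopping times.

\begin{lemma}\label{bmo}
For each $y>0$ there is a random variable $\Gamma\ge0$, with $\E\Gamma\le4pJ(y)$, such that for $1\le i\le p$ and $i'\in\{i-1,i\}$,
\[
\E_i(S_p-S_{i'})^2\le4pI+2y+\E_i\Gamma .
\]
\end{lemma}

\begin{proof}
Define $v\in[0,1]$ by $\{R>y\}=[0,v)$. Then $R(v)\le y$, and $Q(v)$, $N(v)$, $L(v)$ are finite. For $1\le j\le l\le p$ and $h=l-j$, we define a variable $\Gamma_{jl}$ as follows.

If $h\ge N(v)$, put $\Gamma_{jl}=|\tX_j\E_j\tX_l|$. Then $|\E_i(\tX_j\tX_l)|\le\E_i\Gamma_{jl}$ for $i\le j$. Here $a(h)\le v$, and $\E\Gamma_{jl}\le2H(a(h))$ by \eqref{first}.

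If $h<N(v)$, put
\[
\Gamma_{jl}=\big(|\tX_j\tX_l|-Q^2(v)\big)_++\big|\E_{j-L(v)}(\tX_j\tX_l)-\E(\tX_j\tX_l)\big| .
\]
Here $a(h)>v$, and $\E\Gamma_{jl}\le H(v)+\gamma_2(L(v))\le2H(v)$. For $i\le j$, use the first term of $\Gamma_{jl}$ when $j-i<L(v)$ and the second term otherwise. This gives
\[
|\E_i(\tX_j\tX_l)|\le Q^2(v)\ind_{\{j-i<L(v)\}}+|\cov(X_0,X_h)|+\E_i\Gamma_{jl}.
\]

In both cases $\E\Gamma_{jl}\le2H(a(h)\wedge v)$. By \eqref{fub}, the variable $\Gamma=2\sum_{j\le l}\Gamma_{jl}$ satisfies $\E\Gamma\le4pJ(y)$. Finally,
\[
\E_i(S_p-S_{i'})^2\le2\sum_{i\le j\le l\le p}|\E_i(\tX_j\tX_l)|\le2L(v)(N(v)\wedge p)Q^2(v)+4pI+\E_i\Gamma,
\]
and the first term on the right is $2R(v)\le2y$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}(a)]
Put $\delta=1/1296$, $K_0=\sqrt{2I/\delta}$, and
\[
f(x)=\P\Big(\max_{i\le p}|S_i|>x\Big),\qquad\chi(x)=4\delta x^2f(x)+4pJ(\delta x^2).
\]
Let $x\ge K_0\sqrt p$. Lemma \ref{bmo} with $y=\delta x^2$ gives
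\begin{equation}\label{stop}
\E_i(S_p-S_{i'})^2\le4\delta x^2+\E_i\Gamma .
\end{equation}
Let $\tau$ be the first $i$ with $|S_i|>x$. Then $(|S_p|-x)_+\le|S_p-S_{\tau-1}|\ind_{\{\tau\le p\}}$. Integrating \eqref{stop} over $\{\tau=i\}$ and summing over $i\le p$, we obtain
\begin{equation}\label{excess}
\E(|S_p|-x)_+^2\le\chi(x).
\end{equation}
Thus $\P(|S_p|>2x)\le\chi(x)/x^2$. Next let $\tau'$ be the first $i$ with $|S_i|>3x$. In the same way, now with $i'=i$, we find $\P(\tau'\le p,\,|S_p-S_{\tau'}|>x)\le\chi(x)/x^2$. Adding these two bounds gives
\begin{equation}\label{good}
f(3x)\le2\chi(x)/x^2 .
\end{equation}

Set $M(K)=p^{-2}\int_{K\sqrt p}^{\sqrt b}x^3f(x)\,dx$, an integral over an empty range being $0$. By Fubini's theorem,
\[
\int_0^{\sqrt b}xJ(\delta x^2)\,dx=\frac12\int_0^1g\,\min(b,R/\delta)\le\frac{p\Lambda}{2\delta}.
\]
Therefore
\begin{equation}\label{chi}
p^{-2}\int_{K\sqrt p}^{\sqrt b}x\chi(x)\,dx\le4\delta M(K)+2\Lambda/\delta .
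\end{equation}
For $K\ge K_0$, a change of variable, \eqref{good} and \eqref{chi} yield
\[
M(3K)\le162\big(4\delta M(K)+2\Lambda/\delta\big)=\tfrac12M(K)+C\Lambda .
\]
Also $M(K_0)$ is finite and at most $(3K_0)^4+M(3K_0)$. It follows that $M(K_0)\le C(1+\Lambda)$, and by iteration that $M(3^jK_0)\le C(2^{-j}+\Lambda)$ for all $j\ge0$.

Now let $4K_0\le K\le k^{1/4}$. Let $K'=3^jK_0$ be the largest number of this form not exceeding $K/4$, so that $2^{-j}\le CK^{-1/2}$. On the event $\{|G_1|>K\}$, the number $z=\min(|S_p|/2,\sqrt b)$ is at least $2K'\sqrt p$. On this event,
\[
\int_{K'\sqrt p}^{\sqrt b}x(|S_p|-x)_+^2\,dx\ge\frac{S_p^2}4\int_{z/2}^zx\,dx\ge\frac3{128}\,p^2\min(G_1^4,\sqrt k\,G_1^2).
\]
Take expectations, and apply \eqref{excess} and then \eqref{chi} at $K'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}(b)]
We use the conditional CLT of Dedecker and Merlev\`ede \cite[Theorem 1]{DM02}. For a stationary, adapted, centred, square integrable sequence, it gives (b) as soon as $(S_p^2/p)_{p\ge1}$ is uniformly integrable, $\|\E_0S_p\|_1=o(\sqrt p)$, and $\|\E_0(S_p^2/p)-\sigma^2\|_1\to0$.

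For fixed $k$, dominated convergence shows that $\Lambda(p,k)\to0$ as $p\to\infty$. Part (a) with $k=\lceil K^4\rceil$ then gives $\limsup_p\E G_1^2\ind_{\{|G_1|>K\}}\le CK^{-1/2}$ for $K\ge C$. This proves uniform integrability. Next, $\|\E_0S_p\|_1\le\sum_q\gamma_1(q)\le\int NQ\le I/\inf Q$. Finally, \eqref{second} gives $\|\E_0U_1\|_1\le\int_0^1\rho$, which tends to $0$ by dominated convergence, and $\sigma_p^2\to\sigma^2$.
\end{proof}

\subsection{Dependence between squared blocks}\label{a4}

Let $Z^*$ denote the non-increasing rearrangement of $|Z|$ on $(0,1)$. We use two classical facts \cite[Chapter 2]{BS}. The first is $\E|Z_1Z_2|\le\int_0^1Z_1^*Z_2^*$. The second is Hardy's lemma: if $f_1,f_2\ge0$ satisfy $\int_0^wf_1\le\int_0^wf_2$ for all $w$, then $\int f_1h\le\int f_2h$ for every non-increasing $h\ge0$.

We also use the maximal inequality of Dedecker and Rio \cite[Proposition 1]{DRio}. For a stationary, centred, square integrable sequence $(\eta_i)$ adapted to a stationary filtration $(\mathcal B_i)$, it gives
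\begin{equation}\label{DR}
\E\max_{j\le k}\Big(\sum_{i=0}^{j-1}\eta_i\Big)^2\le16k\sum_{s\ge0}\E\big|\eta_0\,\E(\eta_s\mid\mathcal B_0)\big| .
\end{equation}

\begin{proof}[Proof of Lemma \ref{key}(c)]
Put $\mathcal B_i=\F_{ip}$, $\xi_i=\E(U_{i+1}\mid\mathcal B_i)$, and $\pi_s=\E_0\xi_s=\E_0U_{s+1}$ for $s\ge0$. Thus $\pi_0=\xi_0$. We have
\begin{equation}\label{major}
\int_0^w\pi_s^*\le\int_0^w\rho_s\qquad(0\le w\le1).
\end{equation}
Indeed, this is \eqref{second} when $w=\P(|\pi_s|>t)$ or $w=\P(|\pi_s|\ge t)$ for some $t$. Between two such values the left-hand side is affine and the right-hand side is concave.

Define $v$ by $\{R>b\}=[0,v)$, and put $d=D(v)$ and $\nu=\int_0^v\rho$. Then $\Lambda=\sqrt k\int_0^vg+p^{-1}\int_v^1gR$. Since $\rho\le8g$ and $\rho D\le16R/p$,
\begin{equation}\label{three}
\sqrt k\,\nu\le8\Lambda,\qquad d\rho(v)\le16\sqrt k,\qquad\int_v^1\rho^2D\le128\Lambda .
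\end{equation}
Let
\[
\xi_i'=(\xi_i\wedge\rho(v))\vee(-\rho(v)),\qquad\eta_i=\xi_i'-\E(\xi_i'\mid\mathcal B_{i-d}).
\]
By \eqref{major}, $\E|\xi_i-\xi_i'|=\sup_w\int_0^w(\xi_0^*-\rho(v))\le\nu$. Also $\E|\pi_d|\le\nu$, because $\rho_d$ vanishes on $[v,1]$. Hence $\E|\xi_i'-\eta_i|\le2\nu$ and $\E|\xi_i-\eta_i|\le3\nu$. Replacing $\xi_i$ by $\eta_i$ in (c) therefore costs at most $3\sqrt k\,\nu\le24\Lambda$.

The sequence $(\eta_i)$ is stationary, adapted, centred and bounded by $2\rho(v)$. We have $\E_0\eta_s=0$ for $s\ge d$. For $0\le s<d$,
\[
\E|\eta_0\E_0\eta_s|\le2\rho(v)\E|\eta_0-\xi_0'|+\rho(v)\E|\eta_s-\xi_s|+\E|\xi_0'\pi_s|\le7\rho(v)\nu+\E|\xi_0'\pi_s| .
\]
We apply Hardy's lemma with \eqref{major} twice, first to $\pi_s^*$ and then to $\xi_0^*$:
\[
\E|\xi_0'\pi_s|\le\int_0^1(\xi_0^*\wedge\rho(v))\,\rho_s
\le\rho(v)\nu+\int_0^1\xi_0^*(u)\,\rho_s(u\vee v)\,du
\le2\rho(v)\nu+\int_v^1\rho\,\rho_s .
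\]
Summing over $s<d$ and using \eqref{three}, we get
\[
\sum_{s\ge0}\E|\eta_0\E_0\eta_s|\le9d\rho(v)\nu+\int_v^1\rho^2D\le C\Lambda .
\]
Inequality \eqref{DR} completes the proof.
\end{proof}

\subsection{Extremal sequences}\label{a5}

Put $\psi(x)=\min(|x|,x^2)$. We have $\psi(x+y)\le4\psi(x)+4\psi(y)$, and $\psi(sx)\le s\psi(x)$ for $0\le s\le1$. We need a routine variant of the Efron--Stein inequality \cite{ES}.

\begin{lemma}\label{es}
Let $F$ be an integrable function of countably many independent variables $V_t$. For each $t$, let $F^{(t)}$ be an integrable function of the variables other than $V_t$. Then
\[
\E\psi(F-\E F)\le32\sum_t\E\psi(F-F^{(t)}).
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise. This function is convex, $\psi\le\phi\le2\psi$, and $\phi(x+y)\le\phi(x)+\phi'(x)y+4\psi(y)$. Reveal the variables one at a time, and let $d_t$ be the martingale increments of $F$. The last inequality and the $\mathbb L^1$ convergence of the martingale give $\E\phi(F-\E F)\le4\sum_t\E\psi(d_t)$. By independence, $d_t$ is the difference of two conditional expectations of $F-F^{(t)}$. Jensen's inequality then yields $\E\psi(d_t)\le\E\phi(2(F-F^{(t)}))\le8\E\psi(F-F^{(t)})$.
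\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
We construct a family of sequences in the class, indexed by a small $\varepsilon>0$. We then show that they cannot all satisfy the CLT.

\paragraph{\underline{Construction.}}
Let $c_0=\inf_{(0,1)}Q$, and take $\varepsilon\le1/2$ with $\int_0^\varepsilon Q\le c_0$. Let $(V_t)_{t\in\Z}$ be independent \emph{marks}. Each has density $1/L$ on $(0,\varepsilon)$ and puts its remaining mass, at least $1/2$, at $1$. \emph{Episode} $t$ is the interval $P_t=\{t,\dots,t+L(V_t)-1\}$, which is empty if $V_t=1$. Cut it into consecutive \emph{cells} of length $N(V_t)$, the last one possibly shorter, and give each cell a sign according to one of two models.
\begin{itemize}
\item In the \emph{positive model}, used when $N=L$, each episode is a single cell and all signs are $+1$.
\item In the \emph{symmetric model}, used otherwise, the signs are independent and uniform on $\{-1,1\}$, given the marks.
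\end{itemize}
For every site $i$ and every $f\ge0$,
\begin{equation}\label{cover}
\sum_t\E f(V_t)\ind_{\{i\in P_t\}}=\int_0^\varepsilon f .
\end{equation}
So only finitely many episodes cover $i$. Let $\mu_i$ be the smallest of their marks, with $\mu_i=1$ if there is none. The episode with this mark is almost surely unique. We call it, and its cell containing $i$, \emph{visible} at $i$. Let $Z_i$ be $Q(\mu_i)$ times the sign of the visible cell, so that $Z_i=0$ if $\mu_i=1$. Let $(e_i)$ be independent of everything else, i.i.d.\ and uniform on $\{-c_0,c_0\}$. Put
\[
X_i=(Z_i+e_i+c_0)/6 .
\]
This sequence is stationary and has $m>0$. It is non-negative in the positive model.

\paragraph{\underline{Membership in the class.}}
By \eqref{cover}, $|\E Z_0|\le c_0$ and $\P(\mu_0<u)\le u$ for $0<u<1$. Thus $|\tX_i|\le K_i:=(|Z_i|+2c_0)/6$ and $\P(K_i>Q(u)/2)\le u$. This proves \eqref{tail}.

Build $Z^\circ$ and $X^\circ$ in the same way from the episodes $t\ge1$ only. Then $(X_i^\circ)_{i\ge1}$ is independent of $\F_0$, and $|Z_i^\circ|\le|Z_i|$, so $|X_i^\circ-m|\le K_i$. Let $q\ge1$. The sequences $X$ and $X^\circ$ agree on $[q,\infty)$ outside the event $\Omega_q$ that some episode covers both $0$ and $q$. By \eqref{cover}, $\P(\Omega_q)\le a'(q)$. Hence $\alpha(q)\le a'(q)$ and, as in \eqref{basic},
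\[
\gamma_2(q)\le4\sup_{i,j}\E K_iK_j\ind_{\Omega_q}\le H(a'(q)).
\]
For $i\ge q$ we have $|Z_i-Z_i^\circ|\le2Q(\mu_i)\ind_{\{L(\mu_i)>q\}}$. Therefore
\[
\gamma_1(q)\le\theta(q)\le2\sup_{i\ge q}\E|X_i-X_i^\circ|\le\int_0^1Q\ind_{\{L>q\}} .
\]
This settles the positive model. In the symmetric model, condition on all the marks, on $(e_i)_{i\le0}$, and on the signs of the cells that meet $(-\infty,0]$. This information contains $\F_0$. The conditional mean of $6\tX_q$ is $Z_q$ if the cell visible at $q$ contains $0$, and is $0$ otherwise. It is thus bounded by $Q(\mu_q)\ind_{\{N(\mu_q)>q\}}$ in absolute value, and \eqref{cover} gives the bound on $\gamma_1$ in \eqref{class}.

So $X\in\Cl(Q,N,L)$ in both models. Put $\iota=\int_0^\varepsilon NQ^2$. We have $|\cov(Z_0,Z_h)|\le\E Z_0^2\le H(\varepsilon)$. For $h\ge1$, \eqref{first} also gives $|\cov(Z_0,Z_h)|\le72H(a(h))$. Consequently
\begin{equation}\label{covZ}
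\sum_{h\in\Z}|\cov(Z_0,Z_h)|\le144\,\iota,\qquad c_0^2\le36\sigma^2\le c_0^2+144\,\iota .
\end{equation}

\paragraph{\underline{Reduction to a function of the marks.}}
Suppose, for a contradiction, that $\G_n(1)\to\Nor(0,2\sigma^4)$ for every admissible $\varepsilon$. For fixed $\varepsilon$, the part of the integral $\Lambda_n$ over $[\varepsilon,1)$ is $\mathcal O(1/p)$. By a diagonal argument and \eqref{covZ}, we may let $\varepsilon=\varepsilon_n$ tend to $0$ so slowly that this part still tends to $0$ and $36\,\G_n(1)\to\Nor(0,2c_0^4)$. From now on $\varepsilon=\varepsilon_n$, so that $\iota\to0$.

Put $z_j=\sum_{i\in B_j}(Z_i-\E Z_0)$, $\bar e_j=\sum_{i\in B_j}e_i$ and $\Phi=\sum_{j\le k}z_j^2$. With $b=p\sqrt k$,
\[
36\,\G_n(1)=\frac1b\sum_{j\le k}(\bar e_j^{\,2}-pc_0^2)+\frac{\Phi-\E\Phi}b+\frac2b\sum_{j\le k}\bar e_jz_j .
\]
The third term is centred, with variance $\mathcal O(\iota)$ by \eqref{covZ}. The first tends to $\Nor(0,2c_0^4)$ by Lyapunov's theorem, and it is independent of the second. The characteristic function of the second term therefore tends to $1$. That is, $(\Phi-\E\Phi)/b\to0$ in probability.

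Let $\Xi$ be the conditional expectation of $\Phi$ given the marks. In the positive model $\Xi=\Phi$. In the symmetric model, given the marks, $\Phi-\E\Phi$ is a polynomial of degree at most two in independent signs, with mean $\Xi-\E\Xi$. The fourth moment of such a polynomial is at most $81$ times the square of its second moment \cite{Bonami}. By the Paley--Zygmund inequality, $|\Phi-\E\Phi|\ge|\Xi-\E\Xi|/2$ with conditional probability at least $1/144$. In both models, then,
\begin{equation}\label{degenerate}
(\Xi-\E\Xi)/b\longrightarrow0\qquad\text{in probability.}
\end{equation}

\paragraph{\underline{Contribution of isolated episodes.}}
Let $P_t'=P_t\cap[1,kp]$ and $\ell_t=\#P_t'$. The cells of episode $t$ and the blocks $B_j$ cut $P_t'$ into \emph{pieces}. Let $w_t$ be $Q^2(V_t)$ times the sum of the squared lengths of these pieces. The variables $w_t$ are independent, $0\le w_t\le\ell_tg(V_t)$, and $\sum_t\E w_t\le kp\,\iota$. For $\tau>0$ put
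\[
\lambda(\tau)=kp\int_0^\varepsilon\frac g\tau\,\min\Big\{1,\frac{(L\wedge kp)\,g}\tau\Big\}\,du .
\]
We claim that
\begin{equation}\label{twosided}
\frac{\lambda(\tau)}{256}\le\sum_t\E\psi(w_t/\tau)\le\sum_t\E\psi\big(\ell_tg(V_t)/\tau\big)\le\lambda(\tau).
\end{equation}
To see this, fix the value $u$ of the mark and let $t$ vary. The lengths $\ell_t$ are at most $\ell^*=L(u)\wedge kp$, and they sum to $kpL(u)$. Integrating against $du/L(u)$ gives the upper bound. Each value in $\{1,\dots,\ell^*-1\}$ is taken by exactly two indices $t$. So the indices with $\ell_t\ge\ell^*/2$ carry at least half of the sum $kpL(u)$. For such an index, $\ell_t\ge(N\wedge p)/2$, and the number of pieces is at most $3+2\ell_t/(N\wedge p)\le8\ell_t/(N\wedge p)$. The Cauchy--Schwarz inequality gives $w_t\ge\ell_tg/8$, whence
\[
\psi(w_t/\tau)\ge\frac{\ell_tg}{8\tau}\min\Big\{1,\frac{\ell^*g}{16\tau}\Big\}.
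\]
The lower bound in \eqref{twosided} follows.

For large $n$ we have $kp\,g/b\ge\sqrt k\,c_0^2\ge1$. Then $\lambda(b)$ is exactly the part of $\Lambda_n$ over $(0,\varepsilon)$, so $\lambda(b)=\Lambda_n-o(1)$. Pass to a subsequence along which $\lambda(b)\ge c$ for some constant $c>0$. The function $\lambda$ is continuous and vanishes at infinity. We may thus fix $\tau=\tau_n\ge b$ with $\lambda(\tau)=c$.

\paragraph{\underline{Overlaps are negligible.}}
A superscript $(t)$ will mean that $V_t$ is replaced by $1$, the constant $\E Z_0$ being left unchanged. Let $o_t$ be the number of sites of $P_t'$ covered by another episode. Then $o_t\le\ell_t$, and $\E(o_t\mid V_t)\le\varepsilon\ell_t$ by \eqref{cover}. We claim that
\begin{equation}\label{lin}
\Xi-\Xi^{(t)}=w_t+\Delta_t+\Delta_t',\qquad|\Delta_t|\le2g(V_t)\,o_t,\qquad\sum_t\E(\Delta_t')^2\le Cb^2\iota^2 .
\end{equation}

In the symmetric model, $\Xi$ is the sum of the weights $Q^2(\mu_i)$ over the ordered pairs $(i,i')$ that lie in the same block and have the same visible cell. Inserting episode $t$ adds $w_t$, up to two corrections. Each site of $P_t'$ at which the new episode is hidden reduces this gain by at most $2g(V_t)$. Each site at which it hides a previously visible episode destroys pairs of total weight at most $2g(\mu_i^{(t)})\le2g(V_t)$. Together there are $o_t$ such sites. So \eqref{lin} holds with $\Delta_t'=0$.

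In the positive model, put $d_j=z_j-z_j^{(t)}$ and $\bar d_j=Q(V_t)\,\#(P_t'\cap B_j)$. Then $w_t=\sum_j\bar d_j^{\,2}$, and
\[
0\le d_j\le\bar d_j\le Q(V_t)(N(V_t)\wedge p),\qquad\sum_j(\bar d_j-d_j)\le Q(V_t)\,o_t .
\]
Take $\Delta_t=\sum_j(d_j^2-\bar d_j^{\,2})$ and $\Delta_t'=2\sum_jd_jz_j^{(t)}$. The bound on $\Delta_t$ is immediate. The variable $z_j^{(t)}$ is independent of $V_t$ and equals $z_j$ on $\{V_t=1\}$. Hence $\E(z_j^{(t)})^2\le2\E z_j^2\le288\,p\iota$. Minkowski's inequality gives $\E((\Delta_t')^2\mid V_t)\le Cp\iota\,Q^2(V_t)\ell_t^2$. Finally, $\sum_t\E Q^2(V_t)\ell_t^2\le kp\,\iota$ by \eqref{cover}, because $\ell_t\le L(V_t)=N(V_t)$. This proves \eqref{lin}.

Apply Lemma \ref{es} to $F=(\Xi-\sum_tw_t)/\tau$. Each $F^{(t)}$ is integrable, since $\P(V_t=1)\ge1/2$. When $\ell_t>0$ we have $\psi(\Delta_t/\tau)\le4(o_t/\ell_t)\,\psi(\ell_tg(V_t)/\tau)$. So \eqref{twosided} and \eqref{lin} give
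\[
\E\psi(F-\E F)\le C(\varepsilon c+\iota^2)\longrightarrow0 .
\]
Put $\omega_t=w_t/\tau$. Combining the last bound with \eqref{degenerate} and $\tau\ge b$, we obtain
\begin{equation}\label{lln}
\sum_t(\omega_t-\E\omega_t)\longrightarrow0\qquad\text{in probability.}
\end{equation}

\paragraph{\underline{The contradiction.}}
Let $\omega_t'$ be an independent copy of $\omega_t$. Since $\P(\omega_t=0)\ge1/2$,
\[
1-|\E e^{is\omega_t}|^2=\E\big(1-\cos s(\omega_t-\omega_t')\big)\ge\E(1-\cos s\omega_t).
\]
By \eqref{lln}, $\prod_t|\E e^{is\omega_t}|^2\to1$ uniformly in $s\in[0,1]$. Hence $\sum_t\E(1-\cos s\omega_t)\to0$ uniformly in $s\in[0,1]$. Integrating over $s$ yields $\sum_t\E\min(1,\omega_t^2)\to0$.

It follows that, with probability tending to one, no $\omega_t$ exceeds $1$. It also follows that the centred sum of the variables $\omega_t\ind_{\{\omega_t\le1\}}$ tends to $0$ in $\mathbb L^2$. Comparing with \eqref{lln}, we get $\sum_t\E\omega_t\ind_{\{\omega_t>1\}}\to0$. Thus $\sum_t\E\psi(\omega_t)\to0$, whereas this sum is at least $c/256$ by \eqref{twosided}. The CLT therefore fails for some admissible $\varepsilon$.
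\end{proof}

\end{document}
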